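\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{dfn}{\bfseries Definition}
\newtheorem{ass}{\it Assumption}
\newtheorem{lem}{\bfseries Lemma}
\newtheorem{thm}{\bfseries Theorem}
\newtheorem{rem}{\bfseries Remark}

\title{\bf Closed-Loop Passivity Degradation With Symbolic Controllers: A Pointwise Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Xu, Ozay and Gupta on the passivity indices of a sampled plant in feedback with a symbolic controller. The theorem assumes that the continuous plant and controller have passivity indices and a finite gain from input to output derivative, and that the controller's storage function is uniformly H\"older continuous. We show that its three degradation formulas, for the plant, the controller and the input quantizer, are instances of one inequality between vectors. Approximate bisimilarity is needed only to bound the spacing of the state grid, and the additive constant becomes smaller. The published formulas are recovered whenever a certain intermediate index is nonnegative. For negative values, we show that they can fail and prove them with two absolute values inserted.
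\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a controller designed in continuous time runs on a processor, which samples it and rounds its input, output and state. How much passivity does the feedback loop retain? Xu, Ozay and Gupta \cite[Theorem 3]{XOG15} answered with explicit closed-loop indices, for implementations that are approximately bisimilar to the sampled controller and under a gain bound on the output derivatives. This paper gives a simpler proof of their theorem.

Their result belongs to dissipativity theory \cite{Willems72} and builds on Oishi's analysis of sampling \cite{Oishi10}, the feedback indices of Zhu, Xia and Antsaklis \cite{ZXA14}, and the symbolic models of Pola, Girard and Tabuada \cite{PGT08}. Later work has varied the setting. The extended paper \cite{XOG18} allows an initial-state term in the gain bound, treats sampling and signal quantization in separate theorems, and studies boundedness when the state is also quantized. Agarwal et al.\ \cite{ASAG17} consider general quadratic supply functions and abstractions that do not require incremental stability. Yan et al.\ \cite{YSGA19} treat two-dimensional systems, again with separate theorems for sampling and quantization. The only earlier proof we know of the theorem considered here is that of \cite{XOG15}.

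That proof compares the integrals of $u^Ty$ and $y^Ty$ with their sampled values, once for the plant and again for the controller. It then transfers the storage function along the bisimulation, makes two more estimates for the input quantizer, and closes the loop with two matrix inequalities. We replace the six comparison estimates by one lemma, which involves neither dynamics nor integrals. Two observations make this possible. First, at any fixed instant, sampling and output rounding merely displace the output argument of the supply function. Second, the supply function is unchanged when input and output are exchanged along with their indices, so input rounding is a displacement of the same kind. No bisimilar trajectory has to be followed, because we restart the continuous controller from the symbolic state at each step. The loop is closed by completing a square.

Several ingredients are borrowed. The bound on the output drift within a sampling period is the one used in \cite{XOG15}, following \cite{Oishi10}. The weighted arithmetic--geometric mean inequalities are those of \cite{XOG15}, whose weights appear in the statement to be proved. The final square is a form of the condition in \cite{ZXA14}. Comparing two models over one step from a common state is standard in sampled-data control; see, e.g., \cite{LNT02}.

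\emph{Notation:} We write $|x|$ for the Euclidean norm, $\|x\|$ for the maximum norm, and $\eta\Z^n$ for the grid of spacing $\eta$ in $\R^n$. Thus $|x|\le\sqrt m\,\|x\|$ on $\R^m$. Continuous and discrete time are indicated by $x(t)$ and $x[k]$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Control Systems and Symbolic Models}

We use the models of \cite{XOG15}. A control system $\Sigma$ is given by
\[
\dot x=f(x,u),\quad y=h(x,u),\qquad x\in\R^n,\ u,y\in\R^m,
\]
with $f,h$ continuous. From each state $p$ and for each constant input $u$, it is assumed to have a unique solution $\mathbf{x}(t,p,u)$, $t\ge0$. For $\tau>0$, the sampled model $T_\tau(\Sigma)$ is
\[
x[k+1]=\mathbf{x}(\tau,x[k],u[k]),\qquad y[k]=h(x[k],u[k]).
\]
For $\mu,\eta>0$, the symbolic model $T_{\tau\mu\eta}(\Sigma)$ has states $\hat x\in\eta\Z^n$ and inputs and outputs $\hat u,\hat y\in\mu\Z^m$, subject to
\begin{equation}\label{eq:sym}
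\begin{aligned}
\|\hat x[k+1]-\mathbf{x}(\tau,\hat x[k],\hat u[k])\|&\le\eta/2,\\
\|\hat y[k]-h(\hat x[k],\hat u[k])\|&\le\mu/2.
\end{aligned}
\end{equation}

\begin{dfn}
The two models are $(\epsilon,\mu)$-bisimilar, written $T_\tau(\Sigma)\cong^{(\epsilon,\mu)}T_{\tau\mu\eta}(\Sigma)$, if there is a relation between their states such that (i) every state of either model is related to a state of the other; (ii) related states satisfy $\|x-\hat x\|\le\epsilon$; and (iii) from related states, each transition of either model is matched by one of the other, with inputs at most $\mu$ apart and related successors.
\end{dfn}

The point $(\eta/2,\dots,\eta/2)$ has distance $\eta/2$ from the grid. By (i) and (ii), bisimilarity therefore implies
\begin{equation}\label{eq:grid}
\eta/2\le\epsilon .
\end{equation}
We will use no other consequence of it.

\subsection{Passivity Indices}

For $\nu,\rho\in\R$, define the supply function
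\[
s_{\nu,\rho}(u,y)=u^Ty-\nu|u|^2-\rho|y|^2 .
\]

\begin{dfn}
$\Sigma$ has passivity indices $(\nu,\rho)$, with continuous storage function $V\ge0$, if
\begin{equation}\label{eq:diss}
V(x(t_2))-V(x(t_1))\le\int_{t_1}^{t_2}s_{\nu,\rho}(u(t),y(t))\,\ud t
\end{equation}
along every trajectory and for all $0\le t_1<t_2$.
\end{dfn}

We need the gain condition of \cite{XOG15} only for constant inputs.

\begin{ass}\label{ass:gain}
There is $\gamma>0$ such that, along every trajectory with constant input $u$, the output is locally absolutely continuous and
\[
\int_0^t|\dot y(r)|^2\,\ud r\le\gamma^2t\,|u|^2\qquad\text{for all }t>0 .
\]
\end{ass}

As in \cite{XOG15}, the initial state is unrestricted. This makes the assumption a strong one; see \cite[Remark 5]{XOG18}.

\subsection{Problem Setup}

Let $\Sigma_1$ be the plant and $\Sigma_2$ the continuous controller. The closed-loop system $\Sigma_c$ consists of $T_\tau(\Sigma_1)$, with signals $x_1,u_1,y_1$, and $T_{\tau\mu\eta}(\Sigma_2)$, with signals $\hat x_2,\hat u_2,\hat y_2$. At each step they are connected by
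\begin{equation}\label{eq:loop}
u_1=w_1-\hat y_2,\quad u_2=w_2+y_1,\quad\|\hat u_2-u_2\|\le\mu/2,
\end{equation}
where the last condition describes the input quantizer. The state, input and output of $\Sigma_c$ are the stacked vectors $x=(x_1,\hat x_2)$, $w=(w_1,w_2)$ and $y=(y_1,\hat y_2)$. We seek a dissipation inequality that holds for all signals satisfying these relations.

\section{Passivity Degradation of a Supply Function}\label{sec:degr}

The following lemma gives the cost of moving the second argument of a supply function.

\begin{lem}\label{lem:move}
Let $\nu,\rho\in\R$, $a,b\ge0$ and $\kappa_1,\dots,\kappa_4>0$. If $u,y,z\in\R^m$ satisfy $|z-y|\le a|u|+b/2$, then
\[
s_{\nu,\rho}(u,z)\le s_{\nu',\rho'}(u,y)+c,
\]
where
\begin{equation}\label{eq:rule}
\begin{cases}
\nu'=\nu-a-\frac{b\kappa_1}{4}-|\rho|a(a+b\kappa_2+\kappa_3),\\[2pt]
\rho'=\rho-|\rho|\big(\frac{a}{\kappa_3}+b\kappa_4\big),\\[2pt]
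c=\frac b4\big(\frac1{\kappa_1}+|\rho|\big(\frac a{\kappa_2}+\frac1{\kappa_4}+b\big)\big).
\end{cases}
\end{equation}
\end{lem}
\begin{proof}
See Appendix \ref{app:lem}.
\end{proof}

The lemma also moves the first argument, because
\begin{equation}\label{eq:swap}
s_{\nu,\rho}(u,y)=s_{\rho,\nu}(y,u).
\end{equation}

\section{Passivity of the Closed-loop System}\label{sec:main}

We now state the closed-loop theorem, writing $q=\sqrt m\,\mu$.

\begin{thm}\label{thm:main}
Let $\epsilon,\tau,\mu,\eta>0$. Suppose that $T_\tau(\Sigma_2)\cong^{(\epsilon,\mu)}T_{\tau\mu\eta}(\Sigma_2)$, or merely that \eqref{eq:grid} holds. For $i=1,2$, let $\Sigma_i$ satisfy Assumption \ref{ass:gain} with gain $\gamma_i$ and have passivity indices $(\nu_i,\rho_i)$ with storage function $V_i$. Suppose that, for some $L,\theta>0$,
\begin{equation}\label{eq:holder}
|V_2(p)-V_2(p')|\le L\|p-p'\|^\theta\quad\text{if }\|p-p'\|\le\epsilon .
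\end{equation}
For any $\lambda_1,\dots,\lambda_5,\ell_1,\ell_2>0$, put
\begin{align}
&\begin{cases}
\bar\nu_1=\nu_1-\tau\gamma_1-|\rho_1|\tau\gamma_1(\tau\gamma_1+\lambda_1),\\
\bar\rho_1=\rho_1-|\rho_1|\tau\gamma_1/\lambda_1,
\end{cases}\label{eq:plant}\\
&\begin{cases}
\hat\nu_2=\nu_2-\tau\gamma_2-\frac{q\lambda_2}{4}
 -|\rho_2|\tau\gamma_2(\tau\gamma_2+q\lambda_3+\lambda_4),\\[2pt]
\hat\rho_2=\rho_2-|\rho_2|\big(\frac{\tau\gamma_2}{\lambda_4}+q\lambda_5\big),\\[2pt]
\hat\alpha=\frac{\tau q}{4}\big(\frac1{\lambda_2}
 +|\rho_2|\big(\frac{\tau\gamma_2}{\lambda_3}+\frac1{\lambda_5}+q\big)\big)+2L\epsilon^\theta,
\end{cases}\label{eq:ctrl}\\
&\begin{cases}
\bar\nu_2=\hat\nu_2-|\hat\nu_2|/\ell_2,\\
\bar\rho_2=\hat\rho_2-1/(4\ell_1),\\
\bar\alpha_2=\hat\alpha+\frac{\tau q^2}{4}\big(\ell_1+|\hat\nu_2|(\ell_2+1)\big).
\end{cases}\label{eq:quant}
\end{align}
Let $\nu_c,\rho_c\in\R$ satisfy
\begin{equation}\label{eq:cond}
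\nu_c\le\min\{\bar\nu_1,\bar\nu_2\},\quad
\rho_c\le\min\{\bar\rho_2-\sigma_1,\bar\rho_1-\sigma_2\},
\end{equation}
where $\sigma_i=\nu_c\bar\nu_i/(\bar\nu_i-\nu_c)$. When $\nu_c=\bar\nu_i$, this quotient is read as its limit from the left in $\nu_c$, which is $0$ if $\bar\nu_i=0$ and $+\infty$ otherwise.

Then $V(x)=V_1(x_1)+V_2(\hat x_2)$ satisfies, at every step of every trajectory of $\Sigma_c$,
\begin{equation}\label{eq:main}
\frac{V(x[k+1])-V(x[k])}{\tau}\le s_{\nu_c,\rho_c}(w[k],y[k])+\frac{\bar\alpha_2}{\tau}.
\end{equation}
This remains true if $2L\epsilon^\theta$ in \eqref{eq:ctrl} is lowered to $L(\eta/2)^\theta$.
\end{thm}
\begin{proof}
See Appendix \ref{app:thm}.
\end{proof}

\begin{rem}\label{rem:sign}
In \cite[Theorem 3]{XOG15}, the formulas \eqref{eq:quant} are printed with $\hat\nu_2$ in place of $|\hat\nu_2|$; all other constants are as above. Theorem \ref{thm:main} thus contains the printed statement whenever $\hat\nu_2\ge0$, for all values of the seven free parameters. For $\hat\nu_2<0$, the printed statement is false in general, as Section \ref{sec:example} shows.
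\end{rem}

\begin{rem}
No H\"older condition on $V_1$ is needed, and \eqref{eq:grid} involves neither the sampling period nor any stability property of $\Sigma_2$. That incremental stability can be avoided in results of this type was already observed, for other abstractions, in \cite{ASAG17}.
\end{rem}

\section{Example}\label{sec:example}

We show that neither absolute value in \eqref{eq:quant} can be removed. Let both $\Sigma_i$ be the scalar system $\dot x=-x$, $y=0$, with $V_i=0$, $\nu_i=\rho_i=0$ and $\gamma_i=1$. Take $\mu=2$, and let $\tau,\epsilon,\eta,L,\theta,\lambda_1,\dots,\lambda_5,\ell_1$ all equal $1$. The relation $|x-\hat x|\le1$ is a bisimulation, since $e^{-1}+1/2<1$. We have $\hat\nu_2=-3/2$ and $\hat\alpha=5/2$.

With $\ell_2=2$, removing the absolute value from $\bar\alpha_2$ gives $\bar\alpha_2=\frac52+1-\frac92=-1$. Condition \eqref{eq:cond} is met by taking first $\nu_c$ and then $\rho_c$ sufficiently negative. On the zero trajectory, \eqref{eq:main} would then read $0\le-1$.

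Next, change the plant output to $y_1=2u_1$, with indices $(2,0)$, so that $\bar\nu_1=1$. With $\ell_2=1/2$, removing the absolute value from $\bar\nu_2$ gives $\bar\nu_2=3/2$, which allows $\nu_c=1/2$. For $w_1=0$ we have $y=0$, and \eqref{eq:main} would read $0\le-w_2^2/2+\bar\alpha_2$. This fails for large $w_2$, whatever the constant $\bar\alpha_2$.

\section{Conclusions}

Under the gain and H\"older conditions of \cite{XOG15}, the passivity lost to sampling, output rounding and input rounding is bounded by the single rule \eqref{eq:rule}. State rounding adds at most $L(\eta/2)^\theta$ per step when $\eta/2\le\epsilon$. This proves the closed-loop theorem of \cite{XOG15}, with the sign correction of Remark \ref{rem:sign}, without matching transitions through a bisimulation.

\appendices

\section{Proof of Lemma \ref{lem:move}}\label{app:lem}

Put $e=z-y$. By the Cauchy--Schwarz inequality and $|e|\le a|u|+b/2$,
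\begin{align*}
&s_{\nu,\rho}(u,z)-s_{\nu,\rho}(u,y)=u^Te-\rho\big(|e|^2+2y^Te\big)\\
&\quad\le a|u|^2+\tfrac b2|u|\\
&\qquad+|\rho|\big(a^2|u|^2+ab|u|+\tfrac{b^2}{4}+2a|u||y|+b|y|\big).
\end{align*}
Bound the four mixed terms, in order of appearance, using
\begin{align*}
2|u|&\le\kappa_1|u|^2+\tfrac1{\kappa_1},&
|u|&\le\kappa_2|u|^2+\tfrac1{4\kappa_2},\\
2|u||y|&\le\kappa_3|u|^2+\tfrac1{\kappa_3}|y|^2,&
|y|&\le\kappa_4|y|^2+\tfrac1{4\kappa_4}.
\end{align*}
The result is $(\nu-\nu')|u|^2+(\rho-\rho')|y|^2+c$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

Fix $k$ and omit it from the signals. On $[0,\tau]$, run $\Sigma_1$ from $x_1$ with constant input $u_1$, and run $\Sigma_2$ from the symbolic state $\hat x_2$ with constant input $\hat u_2$. Call the outputs $z_1(t)$ and $z_2(t)$, and let
\[
S(t)=s_{\nu_1,\rho_1}(u_1,z_1(t))+s_{\nu_2,\rho_2}(\hat u_2,z_2(t)).
\]
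The first run ends at $x_1[k+1]$, and the second within $\eta/2\le\epsilon$ of $\hat x_2[k+1]$. Hence \eqref{eq:diss} and \eqref{eq:holder} give
\begin{equation}\label{eq:step}
V(x[k+1])-V(x[k])\le\int_0^\tau S(t)\,\ud t+L(\eta/2)^\theta .
\end{equation}
It remains to bound $S(t)$ at a fixed $t\in[0,\tau]$.

\textbf{Moving the arguments:}
Under Assumption \ref{ass:gain}, an output $z$ produced by a constant input $u$ satisfies
$|z(t)-z(0)|\le(t\int_0^t|\dot z|^2)^{1/2}\le\tau\gamma|u|$.
Together with \eqref{eq:sym} and \eqref{eq:loop}, this yields
\begin{align*}
|z_1(t)-y_1|&\le\tau\gamma_1|u_1|,\\
|z_2(t)-\hat y_2|&\le\tau\gamma_2|\hat u_2|+q/2,\\
|\hat u_2-u_2|&\le q/2 .
\end{align*}
Apply Lemma \ref{lem:move} to these three bounds with the following data, where a dot marks a weight that has no effect:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|cccc}
 &(\nu,\rho)&a&b&(\kappa_1,\kappa_2,\kappa_3,\kappa_4)\\ \hline
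\text{plant}&(\nu_1,\rho_1)&\tau\gamma_1&0&(\cdot,\cdot,\lambda_1,\cdot)\\
\text{controller}&(\nu_2,\rho_2)&\tau\gamma_2&q&(\lambda_2,\lambda_3,\lambda_4,\lambda_5)\\
\text{quantizer}&(\hat\rho_2,\hat\nu_2)&0&q&(\frac1{q\ell_1},\cdot,\cdot,\frac1{q\ell_2})
\end{array}
\]
Reading \eqref{eq:rule} against \eqref{eq:plant}, \eqref{eq:ctrl} and \eqref{eq:quant}, respectively, we obtain
\begin{align*}
s_{\nu_1,\rho_1}(u_1,z_1(t))&\le s_{\bar\nu_1,\bar\rho_1}(u_1,y_1),\\
s_{\nu_2,\rho_2}(\hat u_2,z_2(t))&\le s_{\hat\nu_2,\hat\rho_2}(\hat u_2,\hat y_2)+(\hat\alpha-2L\epsilon^\theta)/\tau,\\
s_{\hat\rho_2,\hat\nu_2}(\hat y_2,\hat u_2)&\le s_{\bar\rho_2,\bar\nu_2}(\hat y_2,u_2)+(\bar\alpha_2-\hat\alpha)/\tau .
\end{align*}
Add these and use the symmetry \eqref{eq:swap}:
\begin{equation}\label{eq:sum}
S(t)\le s_{\bar\nu_1,\bar\rho_1}(u_1,y_1)+s_{\bar\nu_2,\bar\rho_2}(u_2,\hat y_2)+\frac{\bar\alpha_2-2L\epsilon^\theta}{\tau}.
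\end{equation}

\textbf{Closing the loop:}
For $i=1,2$, expanding the square shows that
\[
\bar\nu_i|u_i|^2-\nu_c|w_i|^2+\sigma_i|u_i-w_i|^2
=\frac{|\bar\nu_iu_i-\nu_cw_i|^2}{\bar\nu_i-\nu_c}\ge0 .
\]
(If $\nu_c=\bar\nu_i$, then \eqref{eq:cond} forces $\nu_c=\bar\nu_i=\sigma_i=0$, and the left side vanishes.) By \eqref{eq:loop}, we have $|u_1-w_1|=|\hat y_2|$, $|u_2-w_2|=|y_1|$ and $u_1^Ty_1+u_2^T\hat y_2=w^Ty$. So the two supply terms in \eqref{eq:sum} add up to at most
\[
w^Ty-\nu_c|w|^2-(\bar\rho_1-\sigma_2)|y_1|^2-(\bar\rho_2-\sigma_1)|\hat y_2|^2,
\]
which is at most $s_{\nu_c,\rho_c}(w,y)$ by \eqref{eq:cond}. Now \eqref{eq:step} gives
\begin{align*}
&V(x[k+1])-V(x[k])\\
&\qquad\le\tau s_{\nu_c,\rho_c}(w,y)+\bar\alpha_2-2L\epsilon^\theta+L(\eta/2)^\theta .
\end{align*}
This is the last assertion of the theorem, and it implies \eqref{eq:main} because $\eta/2\le\epsilon$. \hfill$\Box$

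\end{document}
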